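# The Gradient Complexity of Online Optimization in Random Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online optimization in the random-order model. An adversary picks $T$ Lipschitz, possibly non-convex losses whose average is convex, and these arrive in a uniformly random order. If the losses were drawn with replacement, one gradient per round would give regret $O(\sqrt T)$, or $O(\log T)$ when the average is strongly convex. Published random-order algorithms match these rates only at a polynomial cost in the dimension or in the smoothness of the losses. We determine the best regret that is free of these two parameters, for every budget of $Q$ gradient evaluations. With $n=\min\{T,Q,T^{1/2}Q^{1/4}\}$, it is $\Theta(T/\sqrt n)$ in the convex case and $\Theta(T/n+\log T)$ in the strongly convex case. Thus with $T$ gradients the optimal rates are $T^{5/8}$ and $T^{1/4}$, and regret $O(\sqrt T)$ takes $\Theta(T^2)$ gradients. The lower bound covers randomized learners that store and revisit all past losses. For finite-precision learners it holds in polynomial dimension.

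## 1 Introduction

The random-order model lies between adversarial and i.i.d. online learning: an adversary selects the losses, but has no control over their order. It describes a single pass over a shuffled data set, and it often permits the same guarantees as i.i.d. data. Bernasconi et al. (2025) establish this, up to logarithmic factors, for prediction with delays, learning with constraints, and bandits with switching costs.

Garber, Korcia and Levy (2020) introduced the model to online convex optimization, under the assumption that only the *average* loss is convex. With i.i.d. sampling this assumption is all that stochastic gradient descent (SGD) needs. Using one gradient per round, SGD has regret $O(\sqrt T)$, or $O(\log T)$ under strong convexity, whatever the dimension $d$ and the smoothness $\beta$ of the losses. Random order is harder to analyze, because the losses that have not yet arrived need not have a convex average.

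For $G$-Lipschitz smooth losses with a $\lambda$-strongly convex average, Garber et al. obtained regret $O((dG^2/\lambda^3)\log T)$. Sherman, Koren and Mansour (2021) removed the dimension. They proved a bound of $O((G^2/\lambda)\log T)$ plus terms polynomial in $\beta$, and a corresponding $\tilde O(\sqrt T)$ bound for convex averages. The variance-dependent bounds of Sachs et al. (2022) also assume smoothness. These results leave open whether first-order learning in random order is as easy as with i.i.d. data under the assumptions that SGD actually needs. We know of no published lower bound for this problem that exceeds the i.i.d. rates.

We show that it is polynomially harder, and we find the exact gap. Suppose the learner may compute $Q$ gradients in total, of any past losses and at any points. Up to constant factors, the optimal regret with no dependence on $d$ or $\beta$ is as follows.

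| Budget | Convex average | Strongly convex average |
|---|---|---|
| $Q\le T^{2/3}$ | $T/\sqrt Q$ | $T/Q$ |
| $T^{2/3}\le Q\le T^2$ | $T^{3/4}/Q^{1/8}$ | $T^{1/2}/Q^{1/4}+\log T$ |
| $Q\ge T^2$ | $\sqrt T$ | $\log T$ |

At the budget $Q=T$ of SGD, the optimal rates are $T^{5/8}$ and $T^{1/4}$. Recovering the i.i.d. rates takes $\Theta(T^2)$ gradients in the convex case, and $\Theta(T^2/\log^4T)$ in the strongly convex case. In particular, no algorithm with a near-linear gradient budget can remove the smoothness terms from the dimension-free bounds of Sherman et al.

Our algorithm averages many runs of SGD on subsamples of a small pool of early losses, which is a form of bagging (Breiman, 1996). Its analysis uses the sampling scheme and the link between stability and regret of Sherman et al., together with the stability of bagging in Hilbert space (Soloff, Barber and Willett, 2024). The optimal exponents come from limiting the size of the pool. When $Q=T$, the algorithm looks at only about $T^{3/4}$ of the losses.

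Our main technical contribution is the matching lower bound. In the hard instance, progress requires combining many different losses. All later gradients carry noise that records which losses were combined, and the unseen losses charge for this noise. Iterates that encode their training sample appear in lower bounds for specific gradient methods (Amir, Koren and Livni, 2021; Koren et al., 2022), and Attias et al. (2024) show that accurate learners can be forced to memorize samples. Here the construction must also prevent an arbitrary learner from using further queries to erase the record. We combine it with the standard device of a random rotation (see, e.g., Woodworth and Srebro, 2016).

Section 2 defines the model. Section 3 presents the algorithm, its guarantee and an extension to delayed feedback. Section 4 presents the lower bounds, and Section 5 lists remaining questions. Full proofs are in Appendix A.

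## 2 Setting and Notation

**Random-Order Online Optimization.** The learner knows a horizon $T\ge2$ and a compact convex set $\mathcal W\subset\mathbb R^d$. An adversary picks losses $h_1,\dots,h_T$, continuously differentiable on a neighborhood of $\mathcal W$, with $\|\nabla h_i\|\le G$ on $\mathcal W$. All norms are Euclidean. We write $F=\frac1T\sum_ih_i$ and let $w^*$ minimize $F$ over $\mathcal W$.

A uniformly random permutation $\pi$ of $[T]$ is drawn. In round $t$ the learner predicts $w_t\in\mathcal W$ and suffers $f_t(w_t)$, where $f_t=h_{\pi(t)}$. The expected regret is
$$R=\mathbb E\sum_{t=1}^T\big(f_t(w_t)-f_t(w^*)\big)=\mathbb E\sum_{t=1}^Tf_t(w_t)-TF(w^*).$$
In the *convex case*, $F$ is convex and $\mathcal W$ has diameter at most $D$. In the *strongly convex case*, $F$ is $\lambda$-strongly convex and $\mathcal W$ is arbitrary. The parameters $G,D,\lambda$ are known. The individual losses need not be convex, and no bound on their smoothness is given.

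**Gradient Budget.** Before round $t$, the learner may make adaptive queries $(s,w)$ with $s<t$ and $w\in\mathcal W$. Each query returns $\nabla f_s(w)$. A *$Q$-query learner* is a possibly randomized learner that makes at most $Q\ge1$ queries in the whole game. Its memory and computation are unrestricted. Throughout the paper,
$$n=\min\{T,\;Q,\;T^{1/2}Q^{1/4}\}.$$

**Minimax Regret.** We denote by $\mathcal R_{\rm cvx}(T,Q)$ and $\mathcal R_{\rm sc}(T,Q)$ the value of
$$\sup_{d,\mathcal W}\ \inf_{Q\text{-query learners}}\ \sup_{h_1,\dots,h_T}R$$
in the two cases. Finally, $\Pi_V$ is the orthogonal projection onto a subspace $V$.

## 3 Algorithm and Analysis

We first recall the guarantees of SGD. Run $m$ steps of projected SGD from a fixed point $w_0\in\mathcal W$, on losses drawn i.i.d. uniformly from $h_1,\dots,h_T$. In the convex case, use step size $D/(G\sqrt m)$ and output the average of the $m$ query points. In the strongly convex case, use step size $2/(\lambda(s+1))$ at step $s$, and weight the $s$-th query point proportionally to $s$. The output $z$ satisfies $\mathbb EF(z)-F(w^*)\le e_m$ and $\mathbb E\|z-w^*\|^2\le\sigma_m^2$, where
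$$(e_m,\sigma_m)=\Big(\frac{GD}{\sqrt m},\,D\Big)\qquad\text{and}\qquad(e_m,\sigma_m)=\Big(\frac{2G^2}{\lambda m},\,\frac{2G}{\lambda\sqrt m}\Big),\tag{1}$$
respectively (Lacoste-Julien, Schmidt and Bach, 2012; Bubeck, 2015, Section 6.1). These bounds require convexity of $F$ only. The second value of $\sigma_m$ follows from $F(z)-F(w^*)\ge\frac\lambda2\|z-w^*\|^2$.

Following Sherman et al. (2021), we can produce the i.i.d. draws from a uniformly random sequence $j_1,\dots,j_m$ of *distinct* indices. Suppose $j_1,\dots,j_k$ have been used so far. With probability $k/T$ reuse a uniformly chosen one of them, and otherwise use $j_{k+1}$. Given the past draws, $j_{k+1}$ is uniform on the other $T-k$ indices, so every index has probability $1/T$. We call SGD with these draws a *run on* $(j_1,\dots,j_m)$. A run costs $m$ queries.

### 3.1 The Pooled Bagging Algorithm

The output of a run may have unusually small loss on the functions it used. Since the sum of all losses is fixed, it then has unusually large loss on those yet to arrive. The algorithm limits this effect in two ways. It averages $B$ runs, which weakens the dependence on each loss. It also stops enlarging its pool at $2M$ losses, so that few losses are affected.

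> **Algorithm 1: Pooled Bagging**
>
> **Input:** a power of two $M\le T/2$ and an integer $B\ge1$.
>
> Predict $w_0$ in rounds 1 and 2. For $m=1,2,4,\dots,M$, do the following after round $2m$.
>
> 1. Let the pool be the first $2m$ losses.
> 2. Independently for $b=1,\dots,B$, draw a uniformly random sequence of $m$ distinct losses from the pool. Let $z_b$ be the output of a run on it.
> 3. Set $w^{(m)}=\frac1B\sum_bz_b$.
> 4. If $m<M$, predict $w^{(m)}$ in rounds $2m+1,\dots,4m$. If $m=M$, predict it in all remaining rounds.

The algorithm makes fewer than $2MB$ queries.

### 3.2 Analysis

We assume $n\ge2$. Otherwise, always predicting $w_0$ already satisfies the bounds below.

**Theorem 1.** *Let $M$ be the largest power of two not exceeding $n/2$, and let $B=\lfloor Q/(2M)\rfloor$. Then Algorithm 1 is a $Q$-query learner, and*
$$R\le22\,\frac{GDT}{\sqrt n}\quad\text{in the convex case},\qquad R\le\frac{G^2}\lambda\Big(\frac{32T}n+12\log_2T\Big)\quad\text{in the strongly convex case}.$$

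The proof is in Appendix A.1, and we outline it for the convex case. Given the pool, the loss of every later round is uniform over the losses outside the pool. Its expectation at $w^{(m)}$ is therefore $F(w^{(m)})$, plus $2m/T$ times the gap between the average losses outside and inside the pool.

The first term is within $GD/\sqrt m$ of optimal by convexity. With infinitely many runs, the stability of bagging would bound the gap by $O(GD/\sqrt m)$. Using $B\approx Q/m$ runs adds $O(GD\sqrt{m/Q})$. The regret per round is thus of order
$$GD\Big(\frac1{\sqrt m}+\frac mT\sqrt{\frac mQ}\Big).\tag{2}$$
Subject to $m\le\min\{T,Q\}$, this is minimized at $m\approx n$.

### 3.3 Handling Delayed Feedback

Suppose that $f_s$ can be queried only after round $s+\tau$, where $\tau\le T$. Shamir and Szlak (2017) showed how the exchangeability of unobserved losses under a random permutation offsets such delays, and the same argument applies here. We postpone the use of each $w^{(m)}$ by $\tau$ rounds. The per-round bound (Lemma 2) holds in every round after $2m$, so the only cost is $\tau$ more predictions of $w_0$. This adds at most $GD\tau$, or $G^2\tau/(2\lambda)$, to Theorem 1.

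The additive term is necessary. Let all losses equal one function, chosen at random from the pair $\pm Gw$ on $[-D/2,D/2]$, or from the pair $\frac\lambda2w^2$, $\frac\lambda2(w-G/\lambda)^2$ on $[0,G/\lambda]$. No round has negative regret. Each of the first $\tau$ rounds has expected regret at least $GD/2$, or $G^2/(8\lambda)$, respectively.

## 4 Lower Bound

We now show that the trade-off (2) is unavoidable.

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For all $T\ge2$, $Q\ge1$, $G,D,\lambda>0$ and all sufficiently large $d$:*

1. *On a ball of diameter $D$ in $\mathbb R^d$, every $Q$-query learner has $R\ge c\,GDT/\sqrt n$ on some instance of the convex case.*
2. *On a suitable ball in $\mathbb R^d$, every $Q$-query learner has $R\ge c\,(G^2/\lambda)\,T/n$ on some instance of the strongly convex case.*

*The losses are infinitely differentiable. The bounds remain true if every query and every prediction also reveals the value of the loss, rounded to any precision fixed in advance of $d$.*

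The dimension needed in Theorem 2 is enormous, because the learner may query arbitrary real vectors. For learners that work with, say, floating-point vectors of any fixed length, polynomial dimension suffices.

**Theorem 3.** *Consider learners that observe only gradients, and whose query points lie in an arbitrarily large finite set fixed before the losses are chosen. For these learners, statements 1 and 2 of Theorem 2 hold for every $d\ge C(Q+T)T^4$, where $C$ is a universal constant.*

Together with Theorem 1 and the known $\Omega(\log T)$ bound for i.i.d. quadratic losses (Hazan and Kale, 2014), we obtain the rates announced in the introduction.

**Corollary 1.** *For all $T\ge2$ and $Q\ge1$,*
$$\mathcal R_{\rm cvx}(T,Q)=\Theta\Big(\frac{GDT}{\sqrt n}\Big),\qquad\mathcal R_{\rm sc}(T,Q)=\Theta\Big(\frac{G^2}\lambda\Big(\frac Tn+\log T\Big)\Big).$$

The proofs are in Appendices A.2–A.5, and rest on the following construction. Let $\varepsilon\approx n^{-1/2}$. The average loss is essentially the maximum of two affine functions, with slopes of order $\varepsilon$ in hidden directions $v_1$ and $v_2$.

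Near the origin, loss $i$ returns the gradient $\varepsilon v_1$ plus its own noise vector of constant norm. To reach the region where $v_2$ is visible, the learner must combine at least about $1/\varepsilon^2\approx n$ of these gradients. The query point then identifies the set $S$ of losses that were used. In that region, the gradient noise lies in a subspace reserved for $S$. After $Q$ queries, any point with constant progress along $v_2$ contains such noise of norm at least about $\sqrt{n/Q}$.

Each loss in $S$ gives a discount for this noise, and the discounts are financed by a charge common to all $T$ losses. An unseen loss is never in $S$, so it only charges, by about $(n/T)\sqrt{n/Q}$. The learner must either give up $\varepsilon$ per round or pay this charge. These are the two terms of (2).

The difficulty is that the gradient of the charge points along the noise, so a learner who saw it could cancel the noise. For Theorem 3 we overwrite the gradients at the finitely many possible query points. For Theorem 2 we apply the charge after projecting the query point onto the smallest nearby subspace in a finite family. That subspace lies in the span of the vectors already revealed, so the gradient of the charge reveals no new direction.

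## 5 Discussion

We determined the dimension-free and smoothness-free regret of random-order online optimization for every gradient budget. Sampling without replacement allows the i.i.d. rates, but only with nearly quadratically more gradients than sampling with replacement.

Several questions remain. Our bounds take the worst case over dimension and smoothness, and do not give the optimal regret for a prescribed $d$ or $\beta$. Likewise, the strongly convex bound takes the worst case over domains, and its hard instance uses a ball of radius of order $G/(\lambda\sqrt n)$. We do not know whether polynomial dimension suffices against learners with arbitrary real queries. Our proofs also do not cover oracles that return exact real function values.

## A Proofs

### A.1 Analysis of the Pooled Bagging Algorithm

Fix $m$. For $J\subseteq[T]$ with $|J|\ge m$, let $a(J)$ be the expected output of a run on a uniformly random sequence of $m$ distinct elements of $J$. The first lemma is a second-moment form of the stability bound of Soloff et al. (2024).

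**Lemma 1.** *If $|J|=2m$ and $z$ is the output of such a run, then*
$$\frac1{2m}\sum_{i\in J}\|a(J\setminus\{i\})-a(J)\|^2\le\frac1m\,\mathbb E\|z-w^*\|^2 .$$

*Proof.* Let $s_i=-1$ if $i$ is in the sampled sequence, and $s_i=1$ otherwise. Both values have probability $1/2$, so
$$a(J\setminus\{i\})-a(J)=\mathbb E[s_i(z-w^*)].$$
Since $\sum_is_i=0$, symmetry gives $\mathbb Es_is_j=-1/(2m-1)$ for $i\ne j$. The Gram matrix of the $s_i$ thus has largest eigenvalue $2m/(2m-1)\le2$. Hence $\sum_i(\mathbb Es_iX)^2\le2\,\mathbb EX^2$ for every real random variable $X$. Apply this to each coordinate of $z-w^*$ and sum. ∎

**Lemma 2.** *For every round $t>2m$,*
$$\mathbb Ef_t(w^{(m)})-F(w^*)\le e_m+\frac{4G\sigma_m m}T\Big(\frac1{\sqrt m}+\frac1{\sqrt B}\Big).$$

*Proof.* Let $J=\{\pi(1),\dots,\pi(2m)\}$. Let $\Delta_J$ be the average of the losses outside $J$ minus the average of those inside $J$. Given $J$ and $w^{(m)}$, the index $\pi(t)$ is uniform outside $J$. Therefore
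$$\mathbb Ef_t(w^{(m)})=\mathbb EF(w^{(m)})+\frac{2m}T\,\mathbb E\Delta_J(w^{(m)}).$$
Without conditioning on $J$, each run uses a uniformly random sequence of distinct indices from $[T]$. So (1) applies, and convexity gives $\mathbb EF(w^{(m)})\le F(w^*)+e_m$.

Given $J$, the outputs $z_b$ are i.i.d. with mean $a(J)$. Hence $\mathbb E\|w^{(m)}-a(J)\|^2\le\sigma_m^2/B$. As $\Delta_J$ is $2G$-Lipschitz,
$$\mathbb E\Delta_J(w^{(m)})\le\mathbb E\Delta_J(a(J))+2G\sigma_m/\sqrt B.$$

Draw $i\in J$ and $j\notin J$ uniformly, and let $J'=(J\setminus\{i\})\cup\{j\}$. The triples $(J,i,j)$ and $(J',j,i)$ have the same law, and $J\setminus\{i\}=J'\setminus\{j\}$. Thus
$$\mathbb E\Delta_J(a(J))=\mathbb E\big[h_j(a(J))-h_j(a(J'))\big]\le2G\,\mathbb E\|a(J)-a(J\setminus\{i\})\|\le\frac{2G\sigma_m}{\sqrt m},$$
where the last step uses Lemma 1 and Jensen's inequality. ∎

#### A.1.1 Proof of Theorem 1

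We have $n/4<M\le n/2$. Since $2M\le Q$, we also have $B\ge1$ and $B\ge Q/(4M)$. The number of queries is at most $2MB\le Q$. We will use $n\le T$ and $Q^{-1/2}\le T/n^2$.

In the convex case, the first two rounds cost at most $2GD$. Since $m\le T/2$, the bound in Lemma 2 is at most $GD\big(3/\sqrt m+4M/(T\sqrt B)\big)$. For $m<M$, the point $w^{(m)}$ is used in $2m$ rounds. Summing over powers of two,
$$\frac R{GD}\le2+15\sqrt M+\frac{3T}{\sqrt M}+\frac{8M^{3/2}}{\sqrt Q}\le(2+11+6+3)\frac T{\sqrt n}.$$

In the strongly convex case, $F(w_0)-F(w^*)\le G^2/(2\lambda)$. The bound in Lemma 2 is at most $(G^2/\lambda)\big(6/m+8\sqrt M/(T\sqrt B)\big)$. Hence
$$\frac{\lambda R}{G^2}\le1+12\log_2M+\frac{6T}M+\frac{16M}{\sqrt Q}\le12\log_2T+\frac{32T}n.\qquad∎$$

### A.2 The Idealized Hard Instance

Both lower bounds use the objects defined here. Set
$$\varepsilon=\frac1{8\sqrt n},\qquad\mu=\frac\varepsilon{128},\qquad\eta=\frac\varepsilon{10^4}.$$

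**Generators.** A *label* is either the symbol $0$ or a subset $S\subseteq[T]$. For each label $c$, let $E_c$ be a copy of the zero-sum subspace of $\mathbb R^T$. Let $u_{c,i}\in E_c$ be the $i$-th standard basis vector minus $\frac1T(1,\dots,1)$. Then $\|u_{c,i}\|\le1$ and $\sum_iu_{c,i}=0$. If at most $T/2$ of the numbers $\gamma_i$ are nonzero, Cauchy–Schwarz gives
$$\Big\|\sum_i\gamma_iu_{c,i}\Big\|^2=\sum_i\gamma_i^2-\frac1T\Big(\sum_i\gamma_i\Big)^2\ge\frac12\sum_i\gamma_i^2.\tag{3}$$

Let $H$ be the orthogonal sum of all the $E_c$ and two lines with unit vectors $v_1,v_2$. The *generators*
$$g_{0,i}=\varepsilon v_1+u_{0,i},\qquad g_{S,i}=\tfrac\varepsilon8v_2+u_{S,i}$$
span $H$. Define the linear functionals
$$\alpha_i(x)=\langle u_{0,i},x\rangle+\frac{\langle v_1,x\rangle}{\varepsilon T}.$$
Then $\alpha_i$ equals $1$ on $g_{0,i}$ and vanishes on every other generator. Consequently $\sum_i\alpha_i(x)=\langle v_1,x\rangle/\varepsilon$, and the component of $x$ in $E_0$ is $\sum_i\alpha_i(x)u_{0,i}$.

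**Idealized losses.** Let
$$L_1(x)=\varepsilon\big(\langle v_1,x\rangle+\tfrac12\big),\qquad L_2(x)=\tfrac\varepsilon8\langle v_2,x\rangle,\qquad\Phi=\max\{L_1,L_2\}.$$
Let $x^*\in\operatorname{span}\{v_1,v_2\}$ minimize $\Phi$ over the unit ball of $H$, and let $\Phi^*=\Phi(x^*)$. Evaluating at $-\frac34v_1-\frac12v_2$ shows that $\Phi^*\le-\varepsilon/16$.

Let $P_i$ be the projection onto $\bigoplus_{S\ni i}E_S$. Define
$$\rho(x)=\frac1T\sum_i\|P_ix\|,\qquad\xi_i(x)=\rho(x)-\|P_ix\|,\qquad\varphi_i=\Phi+\xi_i.$$
The functions $\xi_i$ are $2$-Lipschitz and sum to zero.

**Lemma 3.** *Suppose $\|x\|\le1$, $\langle v_1,x\rangle\le-1/4$, and $\alpha_i(x)=0$ for all $i\notin S$. Then $|S|\ge\min\{2n,T/2\}$.*

*Proof.* We have $|\sum_i\alpha_i(x)|\ge1/(4\varepsilon)$, so $S$ is nonempty. If $|S|\le T/2$, then (3) gives
$$1\ge\frac12\sum_i\alpha_i(x)^2\ge\frac1{32\varepsilon^2|S|}=\frac{2n}{|S|}.\qquad∎$$

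For $I\subseteq[T]$, call a set $A$ of at most $Q$ generators *$I$-legal* if:

- every $g_{c,i}\in A$ has $i\in I$;
- every $g_{S,i}\in A$ has $S\subseteq I$ and $|S|\ge\min\{2n,T/2\}$.

Enlarging $I$ preserves legality.

**Lemma 4.** *Let $A$ be $I$-legal, let $x\in\operatorname{span}A$ with $\|x\|\le1$, and let $j\notin I$. Then $\varphi_j(x)\ge\Phi^*$. If $|I|<T/2$, then $\varphi_j(x)\ge\Phi^*+\varepsilon/32$.*

*Proof.* No set label in $A$ contains $j$. Hence $P_jx=0$ and $\varphi_j(x)=\Phi(x)+\rho(x)\ge\Phi^*$.

Now let $|I|<T/2$. If $\Phi(x)\ge-\varepsilon/32$ we are done, so we may assume $\langle v_2,x\rangle<-1/4$. Write $x$ as a combination of the generators in $A$, and let $\gamma_{S,i}$ be the coefficients of those with set labels. Then $|\sum\gamma_{S,i}|\ge2/\varepsilon$.

The component of $x$ in $\bigoplus_SE_S$ is $y=\sum\gamma_{S,i}u_{S,i}$. Applying (3) to each label, and then Cauchy–Schwarz,
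$$1\ge\|y\|^2\ge\frac12\sum\gamma_{S,i}^2\ge\frac2{\varepsilon^2Q}=\frac{128n}Q.$$
Thus $n<Q$. At least one set label occurs in $A$, and each satisfies $2n\le|S|<T/2$. Thus $n<T$ as well, and so $n^2=T\sqrt Q$.

Since every set label in $A$ has at least $2n$ elements, $\sum_i\|P_iy\|^2\ge2n\|y\|^2$. Also $\|P_iy\|\le\|y\|$. Therefore
$$\rho(x)\ge\frac1T\sum_i\frac{\|P_iy\|^2}{\|y\|}\ge\frac{2n}T\sqrt{\frac{128n}Q}=\frac{2\sqrt{128}}{\sqrt n}\ge\varepsilon.\qquad∎$$

The next lemma states what the two constructions must achieve.

**Lemma 5.** *Consider $12$-Lipschitz losses on the unit ball of $\mathbb R^d$ with $F(w^*)\le\Phi^*+\mu/2+2\eta$. Suppose that, with probability at least $1-2\eta$, the following holds in every round $t$. There is a point $x_t'$ of norm at most $1$, in the span of a $\{\pi(1),\dots,\pi(t-1)\}$-legal set, such that*
$$f_t(w_t)\ge\varphi_{\pi(t)}(x'_t)-8\eta.$$
*Then $R\ge\varepsilon T/200$.*

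*Proof.* At least $T/2$ rounds satisfy $t-1<T/2$. On the stated event, Lemma 4 shows that the regret is at least $T(\varepsilon/64-\mu/2-10\eta)\ge\varepsilon T/100$. The regret is always at least $-24T$. Hence $R\ge(1-2\eta)\varepsilon T/100-48\eta T\ge\varepsilon T/200$. ∎

**Rescaling.** In both constructions $F$ will be $\mu$-strongly convex. Replace each $h_i(w)$ by $a\,h_i(w/b)$, on the ball of radius $b$. This gives $G=12a/b$, $D=2b$ and $\lambda=a\mu/b^2$, so $a$ and $b$ can be chosen to match any prescribed $(G,D)$ or $(G,\lambda)$. The regret is then at least $a\varepsilon T/200$, where
$$a=\frac{GD}{24}=\frac\mu{144}\cdot\frac{G^2}\lambda.$$
This yields statements 1 and 2 of the theorems. From now on, $\mathcal W$ is the unit ball of $\mathbb R^d$.

**Scripts.** A game consists of at most $Q+T$ *steps*. In each step the learner submits a point, either as a query or as a prediction. We may assume that the learner is defined on all sequences of answers.

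A *script* $\omega$ is a list of fewer than $Q+T$ symbols from a finite alphabet. Each symbol says whether the step is a query, and if so it names a generator. There are at most $Q$ query symbols. Let $Y(\omega)$ be the span of the named generators.

Each proof below specifies how to answer the learner according to a script. Given the learner's random seed, let $w(\omega)$ be the next point it submits after receiving these answers. We set $w(\omega)=0$ if the types of its steps disagree with $\omega$, or if the game has ended.

### A.3 Proof of Theorem 2

**Step 1: regular points.** Let $\mathcal V$ be the finite family of all intersections of subspaces spanned by sets of generators. It contains $H$ and $\{0\}$. Choose $\Lambda\ge7$ such that, for every nonempty $\mathcal U\subseteq\mathcal V$ and every $x\in H$,
$$\operatorname{dist}\Big(x,\bigcap_{V\in\mathcal U}V\Big)\le\Lambda\max_{V\in\mathcal U}\operatorname{dist}(x,V).\tag{4}$$
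Such a $\Lambda$ exists because the two sides are seminorms with the same kernel on a finite-dimensional space.

The *tests* are the functions $\operatorname{dist}(\cdot,V)$ for $V\in\mathcal V$, together with $L_2-L_1$. All tests are $1$-Lipschitz. For $0<\delta\le\eta$, call $x$ *regular* if no test has its value at $x$ in $[\delta,\Lambda\delta]$.

For regular $x$, let $V(x)$ be the intersection of all $V\in\mathcal V$ with $\operatorname{dist}(x,V)<\delta$. By (4) and regularity, $\operatorname{dist}(x,V(x))<\delta$. Give $x$ the label
$$c(x)=\begin{cases}0&\text{if }L_2(x)-L_1(x)<\delta,\\ \{i:\alpha_i\text{ does not vanish identically on }V(x)\}&\text{otherwise.}\end{cases}$$

**Step 2: the losses.** For regular $x$, write $x'=\Pi_{V(x)}x$ and define
$$\zeta_i(x)=\xi_i(x')+\langle u_{c(x),i},\,x-x'\rangle.$$
Then $\sum_i\zeta_i(x)=0$ and $|\zeta_i(x)-\xi_i(x)|\le3\delta$.

Each $\zeta_i$ is $3$-Lipschitz on the set of regular points. For two points with the same subspace and label, this is immediate from the formula. For any other pair $x,y$, some test is below $\delta$ at one point and above $\Lambda\delta$ at the other. Then $\|x-y\|\ge6\delta$, and
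$$|\zeta_i(x)-\zeta_i(y)|\le2\|x-y\|+6\delta\le3\|x-y\|.$$

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extend each $\zeta_i$ to $H$ in this way, and put
$$\Phi_\delta=\max\{L_1,L_2-2\delta\},\qquad\hat h_i=\Phi_\delta+\zeta_i-\frac1T\sum_j\zeta_j.$$
These functions average to $\Phi_\delta$. At regular points, $\hat h_i=\Phi_\delta+\zeta_i$.

Let $\kappa$ be a smooth probability density on $H$, supported in the ball of radius $r\le\delta/2$. Let $U:H\to\mathbb R^d$ be a linear isometry. The losses are
$$h_i(w)=(\hat h_i*\kappa)(U^\top w)+\frac\mu2\|w\|^2.$$
They are infinitely differentiable and $7$-Lipschitz on $\mathcal W$, and their average is $\mu$-strongly convex. Moreover, $F(Ux^*)\le\Phi^*+r+\mu/2$. The origin is regular with $\hat h_i(0)=\varepsilon/2$, so $|h_i|\le8$ on $\mathcal W$. The rounded loss values therefore lie in a finite set that does not depend on $\delta$, $r$ or $d$.

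**Step 3: gradients at safe points.** Call $x$ *safe* if no test has its value at $x$ in $[\delta/2,2\Lambda\delta]$. In that case, all points in a neighborhood of the closed $r$-ball around $x$ are regular, with the same subspace $V$ and label $c$. On this neighborhood, $\Phi_\delta$ equals $L_1$ if $c=0$, and $L_2-2\delta$ otherwise. In both cases $\nabla\Phi_\delta+u_{c,i}=g_{c,i}$.

Hence, if $x=U^\top w$ is safe,
$$\nabla h_i(w)=U\big(g_{c,i}+\Gamma_{V,c,i}(\Pi_Vx)\big)+\mu w,\qquad\Gamma_{V,c,i}=\nabla\big((\xi_i\circ\Pi_V)*\kappa\big)-\Pi_Vu_{c,i}.\tag{5}$$
Here we used that $(\xi_i\circ\Pi_V)*\kappa$ is invariant under translations orthogonal to $V$. For the same reason, $\Gamma_{V,c,i}$ takes values in $V$. For a fixed $\kappa$, it does not depend on $\delta$.

**Step 4: choosing the parameters.** In this proof, each symbol of a script also specifies a rounded loss value. Each query symbol further specifies a subspace $V\in\mathcal V$, which must lie in the span of the generators named *earlier* in the script. A scripted step returns the specified value. A scripted query also returns the right-hand side of (5), with the specified $V$ and $g_{c,i}$.

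The number $\nu$ of scripts does not depend on $\delta$, $r$ or $d$. Let $N=\dim H$, and choose, in this order,
$$K=\Big\lceil\frac{\nu(|\mathcal V|+1)}\eta\Big\rceil,\qquad\delta_k=\eta(5\Lambda)^{-k}\ \ (1\le k\le K),\qquad r=\frac{\delta_K}2,\qquad d\ge N+\frac{\nu N}{\eta r^2}.$$
Draw $U$ uniformly among isometries, and draw $\delta$ uniformly from $\delta_1,\dots,\delta_K$. These are independent of each other and of the learner's seed. We claim that, with probability at least $1-2\eta$, every script $\omega$ satisfies
$$U^\top w(\omega)\text{ is safe}\qquad\text{and}\qquad\operatorname{dist}\big(U^\top w(\omega),Y(\omega)\big)<r.\tag{6}$$

For the first property, note that the points $w(\omega)$ do not depend on $\delta$. The intervals $[\delta_k/2,2\Lambda\delta_k]$ are disjoint, so each pair of a script and a test rules out at most one $k$. The failure probability is at most $\nu(|\mathcal V|+1)/K\le\eta$.

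For the second property, fix $\omega$ and the seed. The vector $\Pi_VU^\top w$ is determined by $w$ and the restriction of $U$ to $V$. By (5) and induction on the steps, $w(\omega)$ is therefore a function of the restriction of $U$ to $Y(\omega)$. Given this restriction, $U$ maps each unit vector orthogonal to $Y(\omega)$ to a uniformly random unit vector orthogonal to $UY(\omega)$. Summing over an orthonormal basis of $Y(\omega)^\perp$ gives
$$\mathbb E\operatorname{dist}\big(U^\top w(\omega),Y(\omega)\big)^2\le\frac N{d-N}.$$
Markov's inequality and a union bound give failure probability at most $\eta$. This proves the claim.

By averaging, we can fix $U$ and $\delta$ so that, with probability at least $1-2\eta$ over the seed, (6) holds for all scripts. This fixes the instance.

**Step 5: the actual game.** Take any such seed and any order $\pi$. We show by induction on the steps that the answers so far are those of some script $\omega$, and that the generators of $\omega$ form an $I$-legal set. Here $I$ is the set of indices of the losses that have arrived.

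The next point is $w=w(\omega)$. By (6), $x=U^\top w$ is safe and has distance less than $\delta$ from $Y(\omega)\in\mathcal V$. Hence $V(x)\subseteq Y(\omega)$. By (5), the true answer is the scripted answer for a permitted next symbol. Also, $x'=\Pi_{V(x)}x$ lies in $Y(\omega)$ and has norm at most $1$.

Suppose the step is a query to $h_i$. The new generator is $g_{c(x),i}$, and $i\in I$. If $c(x)$ is a set $S$, we must check two more conditions.

- For $j\notin I$, the functional $\alpha_j$ vanishes on $Y(\omega)\supseteq V(x)$. So $S\subseteq I$.
- Since $L_2(x)>L_1(x)$ and $\|x\|\le1$, we have $\langle v_1,x\rangle<-3/8$. Hence $\langle v_1,x'\rangle\le-1/4$. As $x'\in V(x)$, Lemma 3 gives $|S|\ge\min\{2n,T/2\}$.

Thus legality is preserved, which completes the induction.

Finally, suppose the step is the prediction of round $t$, and let $j=\pi(t)$. Then
$$h_j(w)\ge\hat h_j(x)-7r\ge\Phi(x')+\xi_j(x')-4\delta-7r\ge\varphi_j(x')-8\eta.$$
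Lemma 5 and the rescaling in Appendix A.2 prove the theorem. ∎

### A.4 Proof of Theorem 3

Let $\mathcal G$ be the finite set of possible query points, and let $\theta=\eta/T$. Let $\mathcal Z$ be the family of subspaces spanned by at most $Q+2$ of the vectors $v_1,v_2,u_{c,i},g_{c,i}$.

In this proof, scripts carry no extra data. A scripted query at $w$ that names $g_{c,i}$ returns $Ug_{c,i}+\mu w$. Both $|\mathcal Z|$ and the number of scripts are $e^{O((Q+T)T)}$.

**Step 1: the embedding.** Let $U:H\to\mathbb R^d$ have independent centered Gaussian entries of variance $1/((1+\eta)^2d)$, in orthonormal bases. We use the fact that all singular values of a $d\times k$ standard Gaussian matrix, with $k\le d$, lie within $\sqrt k+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

For $d\ge C(Q+T)T^4$, the following two events each have probability at least $1-\eta$.

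- **(a)** For every $Z\in\mathcal Z$, the singular values of $U$ restricted to $Z$ lie in $[1-2\eta,1]$.
- **(b)** For every script $\omega$ and every $Z\in\mathcal Z$, the points $x=U^\top w(\omega)$ and $x'=\Pi_{Y(\omega)}x$ satisfy $\|\Pi_Z(x-x')\|\le\theta$.

Event (a) follows from a union bound. For (b), note that $w(\omega)$ depends only on the seed and the restriction of $U$ to $Y(\omega)$. Given these, $x-x'$ is a centered Gaussian vector with variance at most $1/d$ in every direction. So $\|\Pi_Z(x-x')\|$ exceeds $(\sqrt{Q+2}+s)/\sqrt d$ with probability at most $e^{-s^2/2}$. A union bound with $s^2=O((Q+T)T)$ suffices, because $\theta^{-2}=O(T^3)$.

Almost surely, $L_1(U^\top z)\ne L_2(U^\top z)$ for all $z\in\mathcal G$. Fix a $U$ that has this property, satisfies (a), and satisfies (b) with probability at least $1-2\eta$ over the seed.

**Step 2: the losses.** Let $p_i(x)$ be the maximum of $\|\Pi_Zx\|$ over subspaces $Z$ spanned by at most $Q$ vectors $u_{S,j}$ with $i\in S$. If $x$ lies in the span of at most $Q$ generators, then $p_i(x)=\|P_ix\|$. By (a), the map $w\mapsto p_i(U^\top w)$ is $1$-Lipschitz.

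Let $\tilde\Phi$ and $\tilde\xi_i$ be the convolutions of
$$w\mapsto\Phi(U^\top w)\qquad\text{and}\qquad w\mapsto\frac1T\sum_jp_j(U^\top w)-p_i(U^\top w)$$
with a smooth probability density supported in the ball of radius $r$. Take $r\le\eta/6$ so small that the closed $r$-balls around the points of $\mathcal G$ are disjoint and avoid the set $\{w:L_1(U^\top w)=L_2(U^\top w)\}$.

For $z\in\mathcal G$ and $x=U^\top z$, put $c(z)=0$ if $L_1(x)>L_2(x)$. Otherwise put $c(z)=\{i:|\alpha_i(x)|>9\theta\}$.

We now prescribe the gradients on $\mathcal G$ by local modifications, a device familiar from lower bounds in non-smooth optimization (e.g., Jordan et al., 2023). Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $|\chi'|\le2$. Define
$$h_i(w)=\tilde\Phi(w)+\tilde\xi_i(w)+\frac\mu2\|w\|^2+\sum_{z\in\mathcal G}\chi\Big(\frac{\|w-z\|}r\Big)\big\langle Uu_{c(z),i}-\nabla\tilde\xi_i(z),\,w-z\big\rangle.$$
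The last sum is $9$-Lipschitz, has absolute value at most $3r$, and sums to zero over $i$. Consequently:

- The losses are infinitely differentiable and $12$-Lipschitz on $\mathcal W$.
- Their average $\tilde\Phi+\frac\mu2\|\cdot\|^2$ is $\mu$-strongly convex.
- At every $z\in\mathcal G$, we have $\nabla h_i(z)=Ug_{c(z),i}+\mu z$.

By (a), $Ux^*\in\mathcal W$, and the component of $U^\top Ux^*$ in $\operatorname{span}\{v_1,v_2\}$ is within $4\eta$ of $x^*$. Since $\Phi$ is $\varepsilon$-Lipschitz and depends only on that component, $F(Ux^*)\le\Phi^*+\mu/2+2\eta$.

**Step 3: the actual game.** By the gradient formula, the game follows a script. Take a seed for which (b) holds. We prove legality by induction, as in Appendix A.3. Consider a step with point $w=w(\omega)$, and let $x,x'$ be as in (b). By (a), $\|x'\|\le1$ and $|\langle v_2,x\rangle|\le1$. Since $\varepsilon T\ge1/8$, (b) gives $|\alpha_i(x-x')|\le9\theta$ for all $i$.

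Suppose the step is a query with a set label $S$. For $i\notin I$ we have $\alpha_i(x')=0$, so $S\subseteq I$. For $i\notin S$ we have $|\alpha_i(x')|\le18\theta$. Hence
$$x''=x'-\sum_{i\notin S}\alpha_i(x')\,g_{0,i}$$
is within $36\eta$ of $x'$, and $\alpha_i(x'')=0$ for all $i\notin S$. From $L_2(x)>L_1(x)$ we get $\langle v_1,x\rangle<-3/8$, and so $\langle v_1,x''\rangle\le-3/8+37\eta$. Lemma 3, applied to $x''/(1+36\eta)$, gives $|S|\ge\min\{2n,T/2\}$. Thus legality is preserved.

Suppose the step is the prediction of round $t$. By (b), $\Phi$ and each $p_i$ change by at most $\theta$ between $x$ and $x'$. Therefore
$$h_{\pi(t)}(w)\ge\varphi_{\pi(t)}(x')-3\theta-6r\ge\varphi_{\pi(t)}(x')-8\eta.$$
Lemma 5 and the rescaling in Appendix A.2 prove the theorem. ∎

### A.5 Proof of Corollary 1

Theorems 1 and 2 give everything except the lower bound of order $(G^2/\lambda)\log T$. We include the standard argument for it.

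Draw $p$ uniformly from $[0,1]$, and then draw $y_1,\dots,y_T$ i.i.d. Bernoulli$(p)$. Let $f_t(w)=\frac\lambda2(w-Gy_t/\lambda)^2$ on $[0,G/\lambda]$. Given their multiset, these losses are in uniformly random order.

The regret is at least the regret against the point $Gp/\lambda$. The expectation of the latter is
$$\frac{G^2}{2\lambda}\sum_{t=1}^T\mathbb E\Big(\frac{\lambda w_t}G-p\Big)^2.$$
The expected posterior variance of $p$ after $t-1$ observations is $1/(6(t+1))$, so the sum is $\Omega(\log T)$. Hence some fixed multiset gives expected regret $\Omega((G^2/\lambda)\log T)$. ∎
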